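# Non-stationary Kernel Bandits with Unknown Trends and Seasonality

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard dynamic regret bounds for kernel bandits charge for every change in the reward function. We give an algorithm that is charged only for the part of the change that no short linear recurrence explains. The recurrence may describe a polynomial trend, a seasonal pattern or both, and it may itself change over time. The algorithm knows neither the recurrence nor how well it fits. The recurrence $r_{t+1}=r_t$ recovers the theorem of Hong, Li and Tewari. Other recurrences give faster rates, including the stationary rate in environments whose total variation is linear in the horizon. For linear, squared exponential and Matérn kernels, we prove lower bounds that match up to logarithmic factors for every fixed recurrence with a characteristic root on the unit circle and none outside it.

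## 1 Introduction

In a kernel bandit, a learner repeatedly evaluates an unknown function from a reproducing kernel Hilbert space (RKHS) and tries to collect high rewards. Linear bandits are a special case. In the non-stationary problem, the function $r_t$ depends on the round, and the learner competes with the best action of each round.

Non-stationarity is usually measured by the total variation $V_T=\sum_t\|r_{t+1}-r_t\|_\infty$ or by the number $L_T$ of stationary pieces. Without knowing either, the ADA-OPKB algorithm of Hong, Li and Tewari [1, Theorem 3.1] has regret

$$\widetilde O\Big(\min\big\{\sqrt{\gamma_TL_TT\log N},\ (\gamma_TV_T\log N)^{1/3}T^{2/3}+\sqrt{\gamma_TT\log N}\big\}\Big),\tag{1}$$

where $N$ is the number of actions and $\gamma_T$ is the information gain. Later work determined the optimal dependence on a known $V_T$ for the standard kernels [2, 3].

Both budgets treat predictable change as if it were arbitrary. For rewards that are smooth functions of $t/T$, the bound (1) stays at $T^{2/3}$ or above, however smooth they are. For the seasonal rewards

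$$r_t=f_0+\cos(\vartheta t)f_1+\sin(\vartheta t)f_2,\tag{2}$$

both budgets are linear in $T$, and (1) is vacuous. The number of changes of the best action can be linear too.

We replace the difference $r_{t+1}-r_t$ by the output of a linear filter of bounded order, chosen in hindsight. Our contributions are as follows.

- We design ADA-REC, whose regret is bounded by the filtered variation and the filtered number of changes, for all filters simultaneously. Order one recovers (1) for every kernel.
- For linear, squared exponential (SE) and Matérn kernels, we determine the minimax rate for every fixed filter with a root on the unit circle. The exponent depends on the filter only through the largest multiplicity of such a root. Not knowing the filter costs only logarithmic factors. In particular, (2) is learned at the stationary rate without knowledge of $\vartheta$.
- For the Matérn result, we develop a forecaster that searches among many temporal models. Its number of errors is linear in the number of spatial cells and polylogarithmic in the number of models.
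- We show that, beyond order one, our general bound cannot hold with the complexity $\gamma_T\log N$ for every kernel.

### 1.1 Related Work

**Non-stationary Kernel Bandits.** Iwazaki and Takeno [2] and Cai and Scarlett [3] prove lower bounds under a budget $V_T$. The R-PERP algorithm [2] nearly attains them when $V_T$ is known.

**Adaptation by Random Tests.** Randomly scheduled tests are used to adapt to unknown budgets in [1, 4, 5]. They also track significant changes of the best action [6, 7]. Zhang [8] uses estimated local improvements to obtain switching regret without tuning for finitely many arms. Our outer algorithm builds on these ideas. The benchmarks in these papers change action rarely, so their guarantees do not cover (2).

**Trends and Seasonality.** For finitely many arms, there are results for piecewise polynomial means [9], two smooth means [10], Hölder gaps [11] and unknown integer periods [12]. Akhtar, Roy and Gujar [13] treat Lipschitz bandits with Hölder gaps, with optimal rates up to exponent two. Smooth gaps and smooth rewards are different assumptions, since gaps typically have kinks where the best action changes. A known temporal kernel can be treated as a context [14]. Higher-order variation has been studied with full information [15, 16]. The idea of adapting to an unknown differential or difference operator comes from the denoising work of Goldenshluger and Nemirovski [17].

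## 2 Problem Statement

The action set $\mathcal X$ has $N$ elements, and the horizon is $T\ge2$. The mean rewards $r_1,\dots,r_T$ are fixed in advance. In round $t$ the learner plays $x_t$ and observes $y_t(x_t)$. The vectors $y_t\in[-1,1]^{\mathcal X}$ are independent over $t$ and have means $r_t$. After scaling, this includes the noise model of [1].

**Assumption 1.** There is a known feature map with $\|\varphi(x)\|\le1$ such that $r_t(x)=\langle\theta_t,\varphi(x)\rangle$ with $\|\theta_t\|\le1$. That is, each $r_t$ lies in the unit ball of the RKHS.

For an action sequence $z$ and an interval $I$, let
$$\mathrm{Reg}_I(z)=\sum_{t\in I}\big(\max_xr_t(x)-r_t(z_t)\big).$$
The dynamic regret is $\mathrm{Reg}_T=\mathrm{Reg}_{[T]}(x)$.

A *filter* is a real monic polynomial $p(z)=\sum_ip_iz^i$ of positive degree whose roots lie in the closed unit disc. Write $(pr)_t=\sum_ip_ir_{t+i}$ for $t\le T-\deg p$, and define
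$$V_T(p)=\sum_t\|(pr)_t\|_\infty,\qquad L_T(p)=1+\#\{t:(pr)_t\ne0\}.$$
Let $\beta(p)$ be the largest multiplicity of a root of $p$ on the unit circle. Three examples are:

- $p=z-1$ gives $V_T$ and $L_T$.
- $p=(z-1)^\beta$ ignores polynomial trends of degree below $\beta$.
- $p=(z-1)(z^2-2z\cos\vartheta+1)$ gives $V_T(p)=0$ for (2).

A sequence $\tilde r$ *obeys $p$ on $I$* if $(p\tilde r)_t=0$ whenever $[t,t+\deg p]\subseteq I$. Define
$$\omega_k(I)=\inf_{\tilde r}\ \max_{t\in I}\|r_t-\tilde r_t\|_\infty,$$
where the infimum is over sequences of real functions on $\mathcal X$ that obey some filter of degree at most $k$ on $I$. The quantity $\omega_k(I)$ is at most one and is monotone under inclusion.

**Table 1.** Regret bounds in $\widetilde O(\cdot)$, omitting the stationary term. Here $V=V_T(p)$ and $\beta=\beta(p)\ge1$.

| Kernel | Algorithm | Filter | Regret | Required knowledge |
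|---|---|---|---|---|
| Linear | ADA-OPKB [1] | $z-1$ | $V^{1/3}(dT)^{2/3}$ | none |
| Linear | **ADA-REC** | any | $V^{\frac1{2\beta+1}}(dT)^{\frac{2\beta}{2\beta+1}}$ | none |
| Matérn | ADA-OPKB [1] | $z-1$ | $V^{1/3}T^{\frac{4\nu+3d}{6\nu+3d}}$ | none |
| Matérn | R-PERP [2] | $z-1$ | $T(V/T)^{\frac\nu{3\nu+d}}$ | $V$ |
| Matérn | **ADA-REC** | any | $T(V/T)^{\frac\nu{\nu+\beta(2\nu+d)}}$ | none |

### 2.1 Preliminaries and Notations

**Information Gain.** For a distribution $P$ on $\mathcal X$, let $\Sigma_P=\sum_xP(x)\varphi(x)\varphi(x)^\top$. Put $\gamma_n=1+\max_P\log\det(I+n\Sigma_P)$, and let $\pi_n$ be a maximizer. Then $\gamma_n$ is nondecreasing and $\gamma_n/n$ is nonincreasing. By [1, Lemma 4.3 and Appendix C], for every $P$,

$$\sum_xP(x)\|\varphi(x)\|^2_{(\Sigma_P+I/n)^{-1}}\le\gamma_n,\qquad \max_x\|\varphi(x)\|^2_{(\Sigma_{\pi_n}+I/n)^{-1}}\le\gamma_n.\tag{3}$$

The same appendix gives $\gamma_T=O(d\log T)$ for the linear kernel and $\gamma_T=O(\log^{d+1}T)$ for the SE kernel.

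**Spanners.** Every finite subset of $\mathbb R^g$ contains at most $g$ vectors that generate all its members with coefficients in $[-1,1]$ [18]. To see this, choose a basis of the span with maximal determinant and apply Cramer's rule.

**Concentration.** Write $\mathbb E_t$ for expectation given the past. For adapted $X_t\in[0,1]$, with probability at least $1-2e^{-u}$, all partial sums satisfy

$$\tfrac12\sum\mathbb E_tX_t-u\le\sum X_t\le2\sum\mathbb E_tX_t+u.\tag{4}$$

This follows from $\mathbb E_te^{\pm X_t}\le\exp((e^{\pm1}-1)\mathbb E_tX_t)$ and Ville's inequality.

**Other Notations.** Let $\iota=\log(2T/\delta)$. The notation $\widetilde O$ hides factors polynomial in $k$ and $\iota$. For SE and Matérn kernels, constants may depend on $d$ and the kernel parameters. In the algorithms, each $c$ is a sufficiently large constant.

## 3 Main Result

**Theorem 3.1.** Let Assumption 1 hold, and fix $k\in[T]$ and $\delta\in(0,1)$. Consider any of the following cases:

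- **(a)** any kernel, $k=1$, and $R(n)=\sqrt{\gamma_nn\log(eN)}$;
- **(b)** any kernel, any $k$, and $R(n)=\gamma_T\sqrt n$;
- **(c)** the Matérn-$\nu$ kernel on $\mathcal X\subset[0,1]^d$ with $\nu>0$, any $k$, and $R(n)=n^{(\nu+d)/(2\nu+d)}$;
- **(d)** any $k$ and $R(n)=\sqrt{Nn}$, where Assumption 1 is not needed.

Run ADA-REC with the base learner for that case. With probability at least $1-\delta$, every partition of $[T]$ into intervals $I_1,\dots,I_S$ satisfies

$$\mathrm{Reg}_T\le\widetilde O\Big(\sum_{i=1}^S\big[R(|I_i|)+|I_i|\,\omega_k(I_i)\big]\Big).\tag{5}$$

The algorithm uses only the kernel, $T$, $k$ and $\delta$.

Different intervals may use different filters. Since the dependence on $k$ is polynomial, the choice $k=\lceil\log_2T\rceil$ covers every fixed order for large $T$.

Cases (b) and (c) do not involve $N$. By running on a sufficiently fine grid, they extend to the following *standard settings*:

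- the linear kernel on the unit ball of $\mathbb R^d$, with $R(n)=d\sqrt n$;
- the SE kernel on $[0,1]^d$, with $R(n)=\sqrt n$;
- the Matérn kernel on $[0,1]^d$, with $R(n)=n^{(\nu+d)/(2\nu+d)}$.

Define
$$\Phi_\beta(V)=\min\Big\{T,\ \min_{h\in[T]}\big(h^\beta V+TR(h)/h\big)\Big\}.$$

**Corollary 3.2.** On the event of Theorem 3.1, every filter $p$ with $\deg p\le k$ and $\beta=\beta(p)\ge1$ satisfies
$$\mathrm{Reg}_T\le\widetilde O\Big(\min\big\{L_T(p)\,R\big(T/L_T(p)\big),\ \Phi_\beta\big(C_pV_T(p)\big)\big\}\Big),$$
where $C_p$ depends only on $p$ and $C_{z-1}=1$.

Both terms are optimal in the standard settings.

**Theorem 3.3.** Fix a standard setting and a filter $p$ with $\beta=\beta(p)\ge1$. There are $c_p>0$ and $h_p$ such that the following holds for all $T\ge h_p$, $V\ge0$ and $L\in[T]$. Every algorithm, even one that knows $p$, $V$ and $L$, has expected regret

- at least $c_p\Phi_\beta(V)$ on some instance with $V_T(p)\le V$;
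- at least $c_p\min\{T,LR(T/L)\}$ on some instance with $L_T(p)\le L$.

In the linear setting, $c_p$ and $h_p$ do not depend on $d$.

The restriction on the order in case (a) is necessary.

**Proposition 3.4.** For $k=2$, no algorithm satisfies (5) with $R(n)=\sqrt{\gamma_nn\log(eN)}$ for all kernels.

These three statements are proved in Appendix D.

**Relation to Previous Work.** Case (a) with $p=z-1$ implies (1). In each standard setting, a single run of ADA-REC matches the bounds of [1, 2] up to logarithmic factors and also attains the optimal rate for every other fixed filter (Table 1).

Suppose, for example, that $r_t(x)=F(t/T,x)$, where $F(\cdot,x)$ is Hölder of order $s\le k$ uniformly in $x$. Taylor's theorem gives $\omega_k(I)=O((|I|/T)^s)$. For the SE kernel, (5) then gives $\widetilde O(T^{(s+1)/(2s+1)})$. This improves on $T^{2/3}$ for every $s>1$ and approaches $\sqrt T$ as $s$ grows. For (2), the regret is $\widetilde O(R(T))$, whereas the bounds of [1, 2] are at least linear.

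## 4 Algorithms and Analyses

We first treat an interval on which one recurrence fits well.

**Definition 4.1.** A *base learner* has a length $n\le T$ and a feedback probability $q=1/(1+\lfloor\log_2T\rfloor)$. In each of its rounds it proposes an action $z_t$. An independent coin with bias $q$ decides whether it sees $y_t(z_t)$. Let $J$ be the longest initial segment of its rounds with $\omega_k(J)\le R(n)/n$. The learner is *valid* if $\mathrm{Reg}_J(z)\le\widetilde O(R(n))$ with probability at least $1-\delta$.

Given the starting round, $J$ is deterministic. In Sections 4.1–4.3, rounds are numbered from that start.

### 4.1 A Dictionary of Temporal Models

**Lemma 4.2.** There is a set $\Psi$ of maps $\psi:[T]\to[-1,1]^k$, depending only on $T$ and $k$, with $\log|\Psi|=O(k^2\log T)$ and the following property. For every initial segment $J$, there are $\psi\in\Psi$ and $f_1,\dots,f_k\in\{r_t:t\in J\}$ such that
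$$\max_{t\in J}\Big\|r_t-\sum_{l=1}^k\psi_l(t)f_l\Big\|_\infty\le(k+1)\big(\omega_k(J)+1/T\big).$$

The proof is in Appendix A. It needs no separation between the roots of the filter.

### 4.2 REC-EW: A Base Learner for General Kernels

REC-EW runs exponential weights over a finite set $\Pi$ of action sequences, called experts.

- In case (b), an expert plays $\arg\max_x\sum_l\psi_l(t)\hat f_l(x)$. Here $\psi\in\Psi$, and the $\hat f_l$ range over a net of the unit ball specified in Appendix B.
- In case (a), an expert is a triple $(\psi,x^+,x^-)$. It plays $x^+$ when $\psi(t)\ge0$ and $x^-$ otherwise.

Let $\Lambda=\log(3|\Pi|/\delta)$, $\eta=\sqrt{q\Lambda/(\gamma_nn)}$ and $\mu=2\eta\gamma_n/q$. If $\mu>1/2$, propose arbitrary actions. Otherwise, draw $z_t$ from
$$P_t=(1-\mu)\sum_{e\in\Pi}w_t(e)\delta_{e(t)}+\mu\pi_n,\qquad w_t(e)\propto\exp\Big(\eta\sum_{\tau<t}s_\tau(e(\tau))\Big).$$
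With $S_t=\Sigma_{P_t}+I/n$ and $v_t(x)=\|\varphi(x)\|^2_{S_t^{-1}}$, the scores are
$$s_t(x)=\hat r_t(x)+\frac{2\eta v_t(x)}q,\qquad \hat r_t(x)=\frac{\mathbb 1\{\text{feedback at }t\}}q\,\varphi(x)^\top S_t^{-1}\varphi(z_t)\,y_t(z_t).$$
This is EXP4 [19] with the estimator used in [1] and a bonus of the kind used in [20, 21, 22].

**Lemma 4.3.** REC-EW is valid in cases (a) and (b).

See Appendix B for the proof.

### 4.3 REC-ELIM: A Base Learner for Matérn Kernels

For Matérn kernels, the rate $\gamma_T\sqrt n$ is polynomially too large. We instead use local polynomial approximation, as in [23], and exploit the fact that all spatial cells share one temporal model.

**A Forecasting Problem.** There are $W\le T$ *channels*, some of which are active in each round. An active channel $i$ carries an action $x_{t,i}$ and, for each $\psi\in\Psi$, a feature $\xi^\psi_{t,i}\in[-1,1]^D$. These data are revealed at the start of the round. They do not depend on the forecaster's internal randomness.

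The forecaster predicts $r_t(x_{t,i})$ for every active $i$. It *errs* if some prediction is off by more than $\alpha\in(0,1]$. It may also request one channel for training and one for probing. An external coin grants each request with probability $q'$, in which case $y_t(x_{t,i})$ is returned.

> **Algorithm 1: FORECAST$(\alpha,q')$**
>
> Let $w=\alpha/(c\sqrt{D\iota})$. Let $\Theta$ be a minimal sup-norm $\alpha/(8D)$-net of $[-2,2]^D$. Put $\Lambda=c(\iota+\log|\Psi|+\log|\Theta|)$ and $H=\sum_{i\le W}1/i$.
>
> The algorithm runs in stages, starting with $\mathcal M=\Psi$. Each stage draws a fresh uniform ranking of the channels and resets all test statistics. In each round:
>
> 1. **Regress.** For each $\psi\in\mathcal M$ and active $i$, form $G=I+\sum\xi\xi^\top$ from the samples $(\xi,y)$ stored by the pair $(\psi,i)$. Put $\hat r^\psi_{t,i}=\langle G^{-1}\sum\xi y,\ \xi^\psi_{t,i}\rangle$. Call $\psi$ *sure* at $i$ if $\|\xi^\psi_{t,i}\|_{G^{-1}}\le w$.
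> 2. **Train or predict.** If at least half of $\mathcal M$ is unsure at some active channel, call the round *doubtful*. Request that channel for training and predict arbitrarily. Only the unsure models store the resulting sample. In other rounds, predict a median of the sure models' values at each channel.
> 3. **Probe.** Draw channel $i$ with probability $1/(H\cdot\mathrm{rank}(i))$, and request it if it is active. Probe samples are never used for regression.
> 4. **Refute.** A test is a tuple $(\psi,i,\sigma,\psi',\theta)\in\mathcal M\times[W]\times\{\pm1\}\times\Psi\times\Theta$. It counts a granted probe of $i$ if $\psi$ is sure at $i$ and $\sigma(\langle\theta,\xi^{\psi'}_{t,i}\rangle-\hat r^\psi_{t,i})\ge3\alpha/4$. Its statistic is the sum of $\sigma(y-\hat r^\psi_{t,i})-\alpha/4$ over the counted probes. If this exceeds $\Lambda/\alpha$, mark $\psi$ as refuted.
> 5. Once an eighth of $\mathcal M$ is marked, delete the marked models and start a new stage.

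**Lemma 4.4.** Suppose there are fixed $\psi^\star\in\Psi$ and $\theta_i\in[-2,2]^D$ such that, for all $t\in J$ and all active $i$,
$$|r_t(x_{t,i})-\langle\theta_i,\xi^{\psi^\star}_{t,i}\rangle|\le w.$$
With probability at least $1-\delta$, the number of rounds of $J$ in which FORECAST errs is at most
$$\frac W{q'\alpha^2}\cdot\mathrm{poly}\big(D,\iota,\log|\Psi|,\log(1/\alpha)\big).$$

**Remark 1.** Refuting a model takes about $1/\alpha^2$ observed mistakes on a single channel. With uniform probes, a model that spreads its mistakes evenly could make about $W^2/(q'\alpha^2)$ of them first. The random ranking removes one factor of $W$: among any $s$ fixed channels, one is likely to be probed at rate about $s/W$.

**Remark 2.** This allocation is a form of Levin's work investment strategy [24]. Voting with abstentions follows [25]. Storing only uncertain samples to control misspecification follows [26].

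**From Forecasts to Actions.** Put $\varepsilon=R(n)/n$. In cases (c) and (d), Appendix C constructs a partition of $\mathcal X$ into $K=O(n\varepsilon^2)$ cells and features $\chi(x)\in[-1,1]^g$ with $g=O(1)$. On each cell, every reward function is within $O(\varepsilon)$ of a linear function of $\chi$.

> **Algorithm 2: REC-ELIM**
>
> Let $\varepsilon_0=ck^{3/2}\iota^{1/2}\varepsilon$. There is a layer for each integer $\ell\ge1$ with $2^{-\ell}\ge\varepsilon_0$. Put $\lambda_\ell=\varepsilon_02^\ell/4$. Layer $\ell$ runs FORECAST$(2^{-\ell}/(2g),\,q\lambda_\ell)$ with $g$ channels per cell and features $\psi(t)\otimes\chi(x)$.
>
> In round $t$, set $A_t^0=\mathcal X$. For each layer in increasing order:
>
> 1. In each cell $C$, take a spanner of $\{\chi(x):x\in A_t^{\ell-1}\cap C\}$ and place its actions on the cell's channels.
> 2. Extend the forecasts to $A_t^{\ell-1}$ using the spanner coefficients.
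> 3. Let $A_t^\ell$ consist of the actions in $A_t^{\ell-1}$ whose forecast is within $2\cdot2^{-\ell}$ of the largest.
>
> Select layer $\ell$'s training request with probability $\lambda_\ell$, and its probe request with probability $\lambda_\ell$. These probabilities sum to at most one over all layers. Propose the selected action, and pass any feedback to that request only. If nothing is selected, or the selected request was not made, propose an action from the last set $A_t^\ell$ and discard the feedback.

**Lemma 4.5.** REC-ELIM is valid in cases (c) and (d).

Lemmas 4.4 and 4.5 are proved in Appendix C.

### 4.4 ADA-REC: Adapting to Unknown Breaks and Drift

A change in rewards is no longer a reason to restart, since the recurrence may predict it. ADA-REC restarts only when fresh base learners outperform the current one too often.

Run all base learners with confidence parameter $\delta/(cT^3)$. Choose $\kappa=\widetilde O(1)$, with $\kappa\ge c\sqrt\iota/q$, so that their guarantee reads $\mathrm{Reg}_J\le\kappa R(n)$. Write $R_m=R(2^m)$ and $E_m=\kappa R_m$.

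> **Algorithm 3: ADA-REC**
>
> An epoch consists of blocks $j=0,1,\dots$ of lengths $2^j$. In block $j$:
>
> 1. Start a *main* base learner of length $2^j$. Denote its proposals by $b_t$.
> 2. For each $m<j$, split the block into sub-blocks of length $2^m$. On each sub-block, independently with probability $\rho_m=(R_j/2^j)/(R_m/2^m)$, run a *challenger*, which is a fresh base learner of length $2^m$.
> 3. In each round, draw a uniform label $a_t\in\{0,\dots,\lfloor\log_2T\rfloor\}$. If a challenger of scale $a_t$ is running, play its proposal and give it the feedback. Otherwise play $b_t$, and give the main learner the feedback only if $a_t=j$.
> 4. A challenger of scale $m$ maintains $\widehat G=q^{-1}\sum_t(\mathbb 1\{a_t=m\}-\mathbb 1\{a_t=j\})y_t(x_t)$. Stop it as soon as $\widehat G<-2E_m$. If it completes its sub-block with $\widehat G>2E_m$, it raises an *alarm*.
> 5. Start a new epoch as soon as the number of alarms at some scale $m$ in this block exceeds $\tau_m=c\iota\rho_mR_j/R_m$.

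### 4.5 Analysis of ADA-REC

We now prove Theorem 3.1. In all four cases, $R(n)/\sqrt n$ is nondecreasing and at least one, while $R(n)/n$ is nonincreasing. Hence $R$ is subadditive, $\rho_m\le1$, and $\rho_mR_j/R_m\ge1$.

Call an interval $I$ *tame* if $\omega_k(I)\le R(|I|)/|I|$, and *wild* otherwise.

Condition on the history at the start of a block, and imagine that the main learner continues even after a restart. Its proposals depend only on the labels, the reward vectors and its own randomness. They are therefore independent of the coins that launch challengers. We use polynomially many concentration events below, with $u=O(\iota)$ in (4). By a union bound, they all hold with probability at least $1-\delta$.

**Step 1: Challengers.** Consider a challenger with proposals $z$ on a sub-block $I$ of scale $m$. By Azuma's inequality, $\widehat G$ estimates $\mathrm{Reg}(b)-\mathrm{Reg}(z)$ within $E_m$ on every prefix. This has three consequences.

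1. An alarm implies $\mathrm{Reg}_I(b)>E_m$, since $\mathrm{Reg}_I(z)\ge0$.
2. Call $I$ *heavy* if $\mathrm{Reg}_I(b)>4E_m$. If $I$ is heavy and tame, the challenger raises an alarm. Indeed, its regret is at most $E_m$ on every prefix, so it is not stopped and it ends with $\widehat G>2E_m$.
3. Over the rounds in which it runs, the challenger's regret exceeds that of $b$ by at most $3E_m+2$.

**Step 2: Restarts.** Let $J$ be the longest initial segment of block $j$ with $\omega_k(J)\le R_j/2^j$. Then $\mathrm{Reg}_J(b)\le E_j$. So at most $R_j/R_m$ sub-blocks of scale $m$ inside $J$ have $\mathrm{Reg}_I(b)>E_m$. By (4), at most $\tau_m$ of them receive a challenger. Hence no restart occurs within $J$.

An epoch $\mathcal E$ that ends with a restart in block $j$ has length at least $2^j$. It follows that
$$\omega_k(\mathcal E)>R_j/2^j\ge R(|\mathcal E|)/|\mathcal E|.$$
Thus every epoch except possibly the last is wild.

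**Step 3: Block Regret.** Block $0$ has regret at most two. For $j\ge1$, let $\mathcal B$ be the part of block $j$ that is actually played.

Single rounds are never heavy, so the maximal non-heavy sub-blocks contained in $\mathcal B$ partition $\mathcal B$. The parent of each is heavy, is cut by the end of $\mathcal B$, or is the whole block. Let $N_m$ count the heavy sub-blocks of scale $m<j$ inside $\mathcal B$, and put $N_j=0$. Then
$$\mathrm{Reg}_{\mathcal B}(b)\le8\sum_{m\le j}(N_m+1)E_m.$$

Among the first $\lceil6\tau_m/\rho_m\rceil$ heavy tame sub-blocks of scale $m$, more than $\tau_m$ receive a challenger by (4). These would force a restart. So $\mathcal B$ contains $O(\iota R_j/R_m)$ heavy tame sub-blocks of that scale, and they contribute $O(\iota E_j)$ to the sum.

By (4), at most $2\rho_m2^{j-m}+O(\iota)$ challengers of scale $m$ are launched. Since $\rho_m2^{j-m}E_m=E_j$, Step 1 bounds their total regret by $\mathrm{Reg}_{\mathcal B}(b)+O(\iota E_j)$. Every played action is one of the proposals, and gaps are nonnegative. Therefore
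$$\mathrm{Reg}_{\mathcal B}(x)\le\widetilde O\Big(R_j+\sum_{\text{wild sub-blocks }I\subseteq\mathcal B}R(|I|)\Big).$$

**Step 4: Total Regret.** Fix a partition, and let $Q$ be the sum in (5). We claim that every family of disjoint wild intervals satisfies $\sum_IR(|I|)\le2Q$.

If $I\subseteq I_i$ for some $i$, then $R(|I|)<|I|\,\omega_k(I_i)$. Any other $I$ contains an endpoint of each piece it meets, so each piece meets at most two such intervals. For these we use $R(|I|)\le\sum_{i:\,I_i\cap I\ne\emptyset}R(|I_i|)$. This proves the claim.

Within an epoch $\mathcal E$, the terms $R_j$ sum to $O(\iota R(|\mathcal E|))$. Apply the claim to the epochs that end in a restart, and separately to the wild sub-blocks of each scale. For the last epoch, use $R(T)\le Q$. Step 3 now gives $\mathrm{Reg}_T\le\widetilde O(Q)$. ∎

## 5 Conclusion

For linear, SE and Matérn kernels, an unknown low-order recurrence costs only logarithmic factors over a stationary environment. Deviations from the recurrence are handled at the minimax rate without prior knowledge.

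The results are statistical. We have not optimized the powers of $k$ and $\log T$, and the algorithms enumerate large sets of models. For arbitrary kernels and $k\ge2$, we do not know the best rate in (5): case (b) attains $\gamma_T\sqrt n$, and Proposition 3.4 excludes $\sqrt{\gamma_nn\log N}$.

## A Proof of Lemma 4.2

Multiplying a filter by a power of $z$ preserves its solutions, so we may take the degree to be exactly $k$. Since $\mathcal X$ is finite, compactness shows that the infimum defining $\omega_k(J)$ is attained. Let $p$ and $\tilde r$ attain it. Then $\|\tilde r_t\|_\infty\le2$.

Let $c^p(t)\in\mathbb R^k$ be the coefficient vector of $z^{t-1}\bmod p$. The recurrence gives $\tilde r_t=\sum_{i=1}^kc_i^p(t)\tilde r_i$ on $J$, where we set $\tilde r_i=0$ for $i\notin J$.

If $p$ has roots $z_1,\dots,z_k$, Newton's interpolation formula gives
$$z^s\bmod p=\sum_{i=0}^{\min(k-1,s)}h_{s-i}(z_1,\dots,z_{i+1})\prod_{l\le i}(z-z_l).$$
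Here $h_{s-i}$ is the complete homogeneous symmetric polynomial, which has $\binom si$ monomials. Each coordinate of $c^p(t)$ is therefore a polynomial in the roots of degree at most $T$, whose coefficients have absolute sum at most $k(2T)^k$. On the unit polydisc it is $Tk(2T)^k$-Lipschitz in the sup norm.

Take a net of radius $T^{-ck}$ within the set of root tuples of filters. It has $T^{O(k^2)}$ elements, and some element $p'$ satisfies $\|c^p(t)-c^{p'}(t)\|_1\le1/(2T)$ for all $t\le T$. Consequently $\bar r_t=\sum_ic_i^{p'}(t)\tilde r_i$ is within $\omega_k(J)+1/T$ of $r_t$ on $J$.

For each $p'$ and each possible length of $J$, take a spanner of $\{c^{p'}(t):t\in J\}$, attained at times $t_l$. Write $c^{p'}(t)=\sum_l\psi_l(t)c^{p'}(t_l)$ with $|\psi_l(t)|\le1$, padding $\psi$ with zeros where needed. Let $\Psi$ consist of these maps.

By linearity, $\bar r_t=\sum_l\psi_l(t)\bar r_{t_l}$. Replacing $\bar r$ by $r$ in these $k+1$ terms proves the lemma with $f_l=r_{t_l}$. ∎

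## B Proof of Lemma 4.3

Write $\gamma=\gamma_n$.

**A Good Expert Exists.** Let $\Sigma=\Sigma_{\pi_n}$. By (3),
$$\langle\theta,\varphi(x)\rangle^2\le\gamma\big(\theta^\top\Sigma\theta+\|\theta\|^2/n\big).$$
All eigenvalues of $\Sigma$ are at most one, and at most $2\gamma$ of them exceed $1/n$. Take a Euclidean $n^{-1/2}$-net of the unit ball in the span of the corresponding eigenvectors, of size at most $(3\sqrt n)^{2\gamma}$.

Any $\theta$ in the unit ball differs from some net point by a vector $u$ with $u^\top\Sigma u\le2/n$ and $\|u\|^2\le2$. The net therefore approximates the RKHS unit ball within $2\sqrt{\gamma/n}$ in the sup norm.

In case (b), we obtain $\Lambda=\widetilde O(\gamma)$. By Lemma 4.2, some expert maximizes a function within $O(kR(n)/n)$ of $r_t$ in every round of $J$. Its regret on $J$ is $O(kR(n))$.

In case (a), we have $\Lambda=\widetilde O(\log(eN))$. The same conclusion holds with $x^+$ and $x^-$ a maximizer and a minimizer of $f_1$.

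**Competing with the Experts.** It remains to bound the regret to each expert by $O(\sqrt{\gamma n\Lambda/q})$. If $\mu>1/2$, then $n<16\gamma\Lambda/q$ and this is trivial.

Otherwise, (3) gives $v_t(x)\le\gamma/\mu$ and $\sum_ew_t(e)v_t(e(t))\le2\gamma$. Also $\mathbb E_t\hat r_t(x)=r_t(x)-n^{-1}\varphi(x)^\top S_t^{-1}\theta_t$. Hence, pointwise in $x$,
$$|\eta\hat r_t|\le\tfrac12,\qquad \mathbb E_t\hat r_t^2\le\frac{v_t}q,\qquad|\mathbb E_t\hat r_t-r_t|\le\sqrt{\frac{v_t}n}\le\frac{\eta v_t}q+\frac1{4\eta n}.$$
Moreover $2\eta^2v_t/q\le\eta\le1/2$. Thus $|\eta s_t|\le1$ and $\mathbb E_t(\eta s_t)^2\le4\eta^2v_t/q$.

Let $Z_t=\sum_ew_t(e)\exp(\eta s_t(e(t)))$. The inequality $\exp(u)\le1+u+u^2$ for $|u|\le1$ gives
$$\mathbb E_t\exp\big(\eta(r_t(x)-s_t(x))\big)\le\exp\big(1/(4n)\big),$$
$$\log\mathbb E_tZ_t\le\eta\sum_ew_t(e)r_t(e(t))+\frac{14\eta^2\gamma}q+\frac1{4n}.$$

Apply Markov's inequality to the product of the first exponentials along each expert, and to $\prod_{t\in J}Z_t/\mathbb E_tZ_t$. The definition of the weights gives $\eta\sum_{t\in J}s_t(e(t))\le\log|\Pi|+\sum_{t\in J}\log Z_t$. With probability at least $1-2\delta/3$, every expert $e$ therefore satisfies
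$$\sum_{t\in J}r_t(e(t))\le\sum_{t\in J}\sum_{e'}w_t(e')r_t(e'(t))+\frac{3\Lambda+1}\eta+\frac{14\eta\gamma n}q.$$
Passing from the weighted average to $r_t(z_t)$ costs $2\mu n$ for exploration and $O(\sqrt{n\Lambda})$ by Azuma's inequality. Substituting $\eta$ completes the proof. ∎

## C Analysis of REC-ELIM

### C.1 Proof of Lemma 4.4

All statements concern rounds in $J$. Observation noise is conditionally 1-sub-Gaussian, because observations lie in $[-1,1]$.

**The True Model Is Accurate When Sure.** Each sample stored by $(\psi,i)$ multiplies $\det G$ by more than $1+w^2$, and $\det G\le(1+T)^D$. So each pair stores at most $n_0=2D\log(1+T)/w^2$ samples.

We use the self-normalized bound [27, Theorem 1]. For predictable features and conditionally 1-sub-Gaussian noise $\epsilon$, it states that with probability at least $1-\delta'$, at all times,
$$\Big\|\sum\xi\epsilon\Big\|^2_{G^{-1}}\le\log\det G+2\log(1/\delta').$$
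Apply it to each pair $(\psi^\star,i)$, with $\delta'=\delta/(2W)$.

Let $e$ denote the misspecification of a stored sample. Then $\|\sum\xi e\|_{G^{-1}}\le(\sum e^2)^{1/2}\le w\sqrt{n_0}$. Also $\|\theta_i\|\le2\sqrt D$. Whenever $\psi^\star$ is sure at $i$, it follows that

$$|\hat r^{\psi^\star}_{t,i}-r_t(x_{t,i})|\le w+w\big(O(\sqrt{D\iota})+w\sqrt{n_0}\big)\le\alpha/8.\tag{6}$$

**The Tests Are Reliable.** Fix a stage and a test, and let $n'$ be the number of probes it has counted. Apply Ville's inequality to $\exp(\pm\frac\alpha4\sum\epsilon-\frac{\alpha^2}{32}n')$. Except with probability $2e^{-\Lambda/4}$, at all times,

$$\Big|\sum\epsilon\Big|\le\alpha n'/8+\Lambda/\alpha.\tag{7}$$

By (6) and (7), no statistic of $\psi^\star$ exceeds $\Lambda/\alpha$. So $\psi^\star$ is never refuted.

Say that $\psi$ *blunders* at $(t,i)$ if it is sure there and its value is off by more than $\alpha$. Fix $\psi$, $i$ and a sign $\sigma$. Consider the test with $\psi'=\psi^\star$ and with $\theta$ the net point closest to $\theta_i$. Then $\langle\theta,\xi^{\psi^\star}_{t,i}\rangle$ is within $\alpha/4$ of $r_t(x_{t,i})$.

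This test counts every probed blunder at $i$ for which $r_t(x_{t,i})-\hat r^\psi_{t,i}$ has sign $\sigma$. Every probe it counts satisfies $\sigma(r_t(x_{t,i})-\hat r^\psi_{t,i})\ge\alpha/2$. By (7), its statistic is at least $\alpha n'/8-\Lambda/\alpha$. Considering both signs, we conclude that $\psi$ is refuted once more than $32\Lambda/\alpha^2$ of its blunders on one channel have been probed in the stage.

**Many Blunders Force a Refutation.** Put
$$B=\left\lceil\frac{136\,W\Lambda^2H^2}{q'\alpha^2}\right\rceil.$$
Condition on the history before a stage, and consider the run in which that stage never ends. In this run, probes affect neither $\mathcal M$, the training data, nor the channels' actions. The entire sequence of blunders is therefore independent of the stage's ranking.

Suppose $\psi$ blunders in at least $B$ rounds. Assign each of the first $B$ to the lowest-numbered channel on which it blunders. Sort the resulting counts as $n_{(1)}\ge\dots\ge n_{(W)}$. Some $s$ satisfies $n_{(s)}\ge B/(sH)$, since otherwise the counts would sum to less than $B$.

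By independence, the probability that none of these $s$ channels has rank at most $j$ is at most $(1-s/W)^j$. Except with probability $e^{-\Lambda}$, one of them therefore has rank at most $2W\Lambda/s$. Over the rounds assigned to that channel, the conditional probabilities of a granted probe sum to at least
$$\frac B{sH}\cdot\frac{q's}{2W\Lambda H}\ge\frac{68\Lambda}{\alpha^2}.$$

Apply (4) with $u=\Lambda$ to the probed blunders of every model and channel, in the filtration that reveals the ranking at the start of the stage. At least $33\Lambda/\alpha^2$ blunders on this channel are probed. Thus $\psi$ is refuted by the end of its $B$-th blundering round. The actual run agrees with this run until the stage ends.

The choice of $\Lambda$ permits a union bound over all tests, models, channels and the at most $T$ stages.

**Counting Errors.** Each completed stage deletes at least an eighth of $\mathcal M$, and $\psi^\star$ survives. So there are at most $1+8\log|\Psi|$ stages.

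Consider an error in a round that is not doubtful. At the offending channel, more than half of $\mathcal M$ is sure, and at least half of the sure models blunder. Fewer than $|\mathcal M|/8$ models are marked at the start of the round. Hence at least $|\mathcal M|/8$ unmarked models blunder. A model blunders in at most $B$ rounds of a stage while unmarked, so a stage has at most $8B$ such errors.

Each granted training request adds a sample to at least half of $\mathcal M$, and each model stores at most $Wn_0$ samples. A stage therefore has at most $2Wn_0$ granted training requests. By (4), it has $O((Wn_0+\Lambda)/q')$ doubtful rounds. Summing over the stages proves the lemma. ∎

### C.2 Proof of Lemma 4.5

If $\varepsilon_0>1/2$, there are no layers, and the bound $2n\le4\varepsilon_0n$ suffices. Assume $\varepsilon_0\le1/2$.

**Local Models.** In case (d), take singleton cells and $\chi=1$.

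In case (c), split $[0,1]^d$ into cubes of side $a=1/\lceil n^{1/(2\nu+d)}\rceil$. Then $K=O(n\varepsilon^2)$ and $a^\nu\le\varepsilon$. A function in the Matérn unit ball has the form
$$f(x)=\int e^{i\langle u,x\rangle}F(u)\,\varsigma(du),\qquad\|F\|_{L^2(\varsigma)}\le1,$$
where the spectral measure $\varsigma$ has density $O((1+\|u\|)^{-2\nu-d})$.

On a given cube, discard the frequencies $\|u\|>1/a$. Expand the remaining exponentials about the cube's centre to degree $\lfloor\nu\rfloor$. By Cauchy–Schwarz, the resulting polynomial has squared error at most a constant times
$$\int\min\{1,(a\|u\|)^{2\lfloor\nu\rfloor+2}\}\,\varsigma(du)=O(a^{2\nu}).$$

In each cell, let $\chi(x)\in[-1,1]^g$ be the coordinates of the monomial vector of $x$ in a spanner of the cell's monomial vectors, padded with zeros. In these coordinates, the coefficients of the approximating polynomial are its values at the spanner points. They lie in $[-2,2]$, because $\varepsilon_0\le1/2$.

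Combine this with Lemma 4.2. There is one $\psi^\star\in\Psi$, and a vector $\theta_C\in[-2,2]^{kg}$ for each cell $C$, such that
$$|r_t(x)-\langle\theta_C,\psi^\star(t)\otimes\chi(x)\rangle|\le\zeta=O(k\varepsilon)\qquad(t\in J,\ x\in C).$$

**Applying the Forecaster.** Take the constant in $\varepsilon_0$ large enough. Then every layer satisfies $\zeta\le w$ and $(g+1)\zeta\le2^{-\ell}/2$, and $W=Kg\le T$.

The inputs of layer $\ell$ depend only on lower layers, which never use its requests or observations. So Lemma 4.4 applies, with $\delta$ divided among the layers. Layer $\ell$ errs in at most
$$\widetilde O\big(K4^\ell/\lambda_\ell\big)=\widetilde O\big(K2^\ell/\varepsilon_0\big)$$
rounds. When it does not err, its extended forecasts have error at most $2^{-\ell}/2+(g+1)\zeta\le2^{-\ell}$.

**Regret.** If layers $1,\dots,\ell$ do not err at time $t$, then $A_t^\ell$ contains an optimal action, and all its actions have gap at most $4\cdot2^{-\ell}$. This also holds for $\ell=0$. The sets are nested. By considering the first layer that errs, every action in $A_t^\ell$ therefore has gap at most
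$$4\cdot2^{-\ell}+\sum_{\ell'}8\cdot2^{-\ell'}\,\mathbb 1\{\text{layer }\ell'\text{ errs at }t\}.$$

Layer $\ell$ proposes from $A_t^{\ell-1}$ with probability at most $2\lambda_\ell$. The last layer has $2^{-\ell}<2\varepsilon_0$. The first term thus contributes $O(\iota\varepsilon_0)$ per round in conditional expectation. The second term sums to $\widetilde O(K/\varepsilon_0)$ over $J$. By Azuma's inequality,
$$\mathrm{Reg}_J(z)\le\widetilde O\big(n\varepsilon_0+K/\varepsilon_0+\sqrt n\big)=\widetilde O(R(n)).\qquad∎$$

## D Consequences and Lower Bounds

### D.1 Proof of Corollary 3.2

Cut $[T]$ after every $t$ with $(pr)_t\ne0$. This gives $L=L_T(p)$ intervals on which $\omega_k=0$. Since $R(n)\le(1+nL/T)R(T/L)$, the sum in (5) is at most $2LR(T/L)$.

For the second bound, let $z_i$ be the roots of $p$, and let $g_j$ be the coefficient of $u^j$ in $\prod_i(1-z_iu)^{-1}$. Partial fractions give $|g_j|\le C_p(j+1)^{\beta-1}$.

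On an interval $I$ of length at most $h$, let $\tilde r$ obey $p$ and agree with $r$ in the first $\deg p$ rounds. Then
$$r_t-\tilde r_t=\sum_{s\in I,\ s\le t-\deg p}g_{t-\deg p-s}\,(pr)_s.$$
Partition $[T]$ into intervals of length $h$, with the last possibly shorter. The sum in (5) is at most $2TR(h)/h+C_ph^\beta V_T(p)$. Finally, the regret is always at most $2T$. ∎

### D.2 Proof of Theorem 3.3

We use observations in $\{\pm1\}$ with means in $[-1/2,1/2]$. The KL divergence between means $u$ and $u'$ is at most $2(u-u')^2$. Put $\varepsilon(h)=\min\{1,R(h)/h\}$.

**Hard Priors.** For each $h$, we construct a prior on functions $f$ in the unit ball with $\|f\|_\infty\le a=c_0\varepsilon(h)$, where $c_0$ is a small constant. It has the following property. After at most $h$ adaptive observations with means $w_tf(x_t)$, for any known $|w_t|\le1$, any selected action has expected gap $\Omega(a)$ under $f$.

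*SE.* Take $f=\pm af_0$ for a fixed nonconstant $f_0$ in the unit ball. The divergence between the two alternatives is at most $8a^2h\le8c_0^2$. At every action, their two gaps sum to $a(\max f_0-\min f_0)$. Pinsker's inequality gives the claim.

*Matérn.* As in [28], take a smooth bump of height $a$, supported in a uniformly chosen one of $K=(4\lceil h^{1/(2\nu+d)}\rceil)^d$ equal cubes. Sobolev scaling bounds its RKHS norm by $O(aK^{\nu/d})\le1$. The average divergence from the zero function to the bump is at most $2a^2h/K\le2c_0^2$. So the selected action misses the bump with probability at least $1/2$.

*Linear.* Take $\theta$ uniform on $\{\pm a/\sqrt d\}^d$. Averaged over coordinates, the divergence caused by flipping one sign is at most $8a^2h/d^2\le8c_0^2$. By Assouad's argument, the selected $x$ has $x_i\theta_i\le0$ in at least $d/4$ coordinates in expectation. Its gap is at least $\frac a2\|x-\theta/a\|^2$, which has expectation at least $a/8$.

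**Temporal Construction.** Let $z_0$ be a root of $p$ of multiplicity $\beta$ with $|z_0|=1$. The integers $t$ with $\operatorname{Re}z_0^t\ge1/2$ have bounded gaps, since the powers of $z_0$ form a periodic or minimal rotation.

Fix a smooth function $w:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to one on $[1/3,2/3]$. Draw functions $f_b$ independently from the prior for $h$, and set
$$r_t=\operatorname{Re}(z_0^t)\sum_{b=0}^{\lfloor T/h\rfloor-1}w(t/h-b)\,f_b.$$
For $h\ge h_p$, the multiplier of $f_b$ is at least $1/2$ on a constant fraction of its block. The expected regret is therefore $\Omega(T\varepsilon(h))$.

The factor $(z-z_0)^\beta$ of $p$ maps a sequence $z_0^tu_t$ to $z_0^{t+\beta}$ times the $\beta$-th difference of $u$. The $\beta$-th differences of $w(t/h-b)$ are $O(h^{-\beta})$. Hence $V_T(p)\le C'_pT\varepsilon(h)h^{-\beta}$.

Choose the smallest integer $h\in[h_p,T]$ for which this bound is at most $V$. There are three cases.

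- If $h=h_p$, the regret is $\Omega(T)$.
- If $h>h_p$, then $(h-1)^\beta V<C'_pT\varepsilon(h-1)$ and $\varepsilon(h-1)\le2\varepsilon(h)$. Hence $\Phi_\beta(V)=O(T\varepsilon(h))$.
- If no such $h$ exists, then $\Phi_\beta(V)=O(T\varepsilon(T))$. Use instead $r_t=\operatorname{Re}(z_0^t)f$ with the prior for $T$. This instance has $V_T(p)=0$ and expected regret $\Omega(T\varepsilon(T))$.

For the bound in $L$, omit the envelope $w$. Use $\min\{\lceil L/\deg p\rceil,\lfloor T/h_p\rfloor\}$ blocks of nearly equal length, with an independent function in each. Each boundary creates at most $\deg p$ nonzero values of $(pr)_t$, so $L_T(p)\le L$. The expected regret is $\Omega(T\varepsilon(T/L))$. ∎

### D.3 Proof of Proposition 3.4

A linear trend will make $m$ groups of actions competitive in turn. A small perturbation will force the learner to search each group separately.

**Construction.** Let $m$ be large. Put $K=m^4$, $a=m^{-20}$, $h=\lfloor K/(100a^2)\rfloor$ and $T=mh$. The actions are the pairs $(j,i)\in[m]\times[K]$.

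Choose unit vectors $u_{j,i}$ in dimension $O(m^4\log m)$ whose pairwise inner products have absolute value at most $m^{-2}$. Normalized random sign vectors suffice. With $e_i$ the standard basis of $\mathbb R^K$, set
$$\varphi(j,i)=\tfrac12\big(u_{j,i},\ e_i,\ j/m,\ j^2/m^2\big).$$
Then $\gamma_T\log(eN)=\widetilde O(K)$.

Draw independent uniform indices $i_1,\dots,i_m\in[K]$, and define
$$f(j,i)=\mathbb 1\{i=i_j\},\qquad\bar f(j,i)=\sum_l\langle u_{l,i_l},u_{j,i}\rangle,$$
$$f_l(j,i)=\bar f(j,i)+f(l,i)-\bar f(l,i).$$
Each $f_l$ is linear in $\varphi$ with norm $O(m)$. It equals $f$ on group $l$ and is within $2/m$ of $f$ everywhere.

Let $s_t=\frac12+(t-\frac12)/h$. During period $l$, consisting of rounds $(l-1)h+1,\dots,lh$, set
$$r_t(j,i)=\frac{2js_t-j^2}{20m^2}+af_l(j,i).$$
Assumption 1 holds and $|r_t|\le1/2$. We again use observations in $\{\pm1\}$.

Replacing $f_l$ by $f$ gives a sequence that is affine in $t$, so $\omega_2([T])\le2a/m$. The claimed bound is therefore
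$$\widetilde O\big(\sqrt{KT}+aT/m\big)=\widetilde O\big(aT/\sqrt m\big).$$
For large $m$, it would give regret at most $aT/10$ with probability at least $0.9$ on every such instance.

**Few Pulls Leave the Current Group.** A pull outside the current group has gap at least $\operatorname{dist}(s_t,\mathbb Z+\frac12)/(10m^2)-2a$. The $U$ smallest of these distances sum to at least $U^2/(8mh)$. So $U$ outside pulls cost at least $U^2/(80m^3h)-2aT$.

Regret at most $aT/10$ thus implies $U\le U_0=16h/m^8$. Modify the algorithm so that it never makes more than $U_0$ outside pulls. It still has regret at most $aT/10$ with probability at least $0.9$.

**The Hidden Actions Are Not Found.** Fix $l$ and all hidden indices other than $i_l$. Compare with the instance obtained by omitting the hidden action of group $l$ from both $f$ and $\bar f$.

On pulls within the current group, the two instances differ only at $(l,i_l)$, and there by $a$. On other pulls they differ by at most $4a$. Averaged over $i_l$, the divergence from the comparison instance is at most
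$$2a^2h/K+32a^2U_0\le0.02+o(1).$$

By Pinsker's inequality, the expected fraction of period $l$ spent on its hidden action is at most $1/4$. With probability at least $1/2$, the learner therefore plays the current hidden action at most $T/2$ times in total. Its regret is then at least $a(T/2-U_0)\ge aT/3$, a contradiction. ∎
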